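\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\VL}{V_{\mathrm{L}}}
\newcommand{\VC}{V_{\mathrm{C}}}

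\title{Mean field games under shared pathwise constraints: The deterministic closed-loop limits and the cost of the Lagrange multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $N$-player stochastic differential games in which the empirical measure must satisfy finitely many linear inequalities at all times, almost surely. The players start from a common point of the torus, control the drifts of independent Brownian motions at a uniformly convex cost of quadratic growth, and interact through the running cost and the constraints. We assume a Slater condition and that the terminal constraint can be violated. We determine all pairs of a deterministic flow and a finite cost that are limits of exact or approximate closed-loop Nash equilibria. The flow must be feasible, the cost must be at least the relaxed value of a control problem with one additional state variable, and every such pair occurs. It follows that the mean field equilibrium given by the Lagrangian method is never such a limit at its own cost when the constraints bind. It is, however, a limit of approximate equilibria if the controls are open-loop or if the constraints hold only in expectation. In a quadratic example where strategies depend only on the empirical mean, the best equilibrium costs exactly $N^2/(2N-1)$ times the social optimum.
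\end{abstract}

\section{Introduction}\label{sec:intro}

A large population often has to respect a constraint that belongs to no one in particular, such as a cap on total emissions or the capacity of a network. In a mean field model this is a condition on the law of the state. The usual treatment attaches a Lagrange multiplier to it, which every agent takes as a price although nobody collects it. We ask whether a large finite population of selfish players can behave in this way.

For a single decision maker, constraints have been studied from several sides. Lasry and Lions \cite{LL} keep a nondegenerate diffusion inside a domain almost surely, and De Angelis and Ekstr\"om \cite{DE} treat a class of such problems probabilistically. Daudin \cite{Daudin} proves that the cooperative $N$-particle problem with an almost sure constraint on the empirical measure converges to mean field control under a constraint on the law. Chaintron and Conforti \cite{CC} study the regularity and stability of the corresponding multiplier.

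For games, equilibria with a common multiplier go back to Rosen \cite{Rosen}, and Paccagnan et al.\ \cite{PGPKL} prove their large population limit in static aggregative games. In mean field games (MFG), the multiplier appears as a pressure in Cardaliaguet et al.\ \cite{CMS} and as a price in Gomes and Sa\'ude \cite{GS}. Hu and Lyu \cite{HL} obtain approximate $N$-player equilibria from discrete-time MFG with constraints in expectation. Without constraints, the link with $N$-player games is well established. Mean field equilibria give approximate Nash equilibria \cite{HMC}, closed-loop equilibria converge to possibly weak mean field equilibria \cite{CDLL,Lacker}, and approximate open-loop and closed-loop equilibria have the same limits \cite{Djete}. We know of no corresponding closed-loop result for diffusions under a shared almost sure constraint.

Our starting point is the work of Bo, Wang and Yu \cite{BWY}. They develop the Lagrangian method for two kinds of constraints, dynamic expectation constraints and pathwise constraints. Both may involve the law in their control problem, but neither does in their game. The inequality
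\begin{align}\label{eq:intro}
\int\phi(t,x)\,m_t(\d x)\geq0,\quad\forall t\in[0,T],
\end{align}
on the law $m_t$ of the state is of both kinds at once. With $N$ players the two readings separate, since the empirical measure may be asked to satisfy \eqref{eq:intro} in expectation or almost surely. A physical capacity calls for the second reading.

In the present paper we show that the second reading leads to a different mean field theory. We work on the torus, with a common initial point, additive independent noise, a uniformly convex control cost of quadratic growth, and no interaction in the terminal cost. We assume a Slater condition and that the terminal constraint can be violated. The main results are the following.
\begin{itemize}
\item A deterministic flow $m$ and a real number $c$ are the limiting flow and average cost of approximate closed-loop equilibria if and only if $m$ is feasible and $c\geq\VC(m)$. Here $\VC$ is the relaxed value of a control problem in dimension $d+1$. Every such pair is also a limit of exact equilibria (Theorem \ref{thm:main}).
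\item Let $m$ be an equilibrium of the MFG with expectation constraints, with cost $\VL(m)$. If the constraints bind, then $\VC(m)>\VL(m)$ (Theorem \ref{thm:gap}). Thus no sequence of approximate closed-loop equilibria reproduces both its flow and its cost. Both are reproduced with open-loop controls, or with constraints in expectation (Proposition \ref{prop:other}).
\item If the players interact only through the constraints, the best equilibrium cost converges to the value of a control problem that has both kinds of constraints considered in \cite{BWY}. For quadratic control costs, a constraint that binds by an amount $\epsilon$ costs $O(\epsilon^2)$ in the Lagrangian model, but at least of order $\epsilon/\log(1/\epsilon)$ in this limit (Corollary \ref{cor:best}).
\end{itemize}

More concretely, a small change in one player's closed-loop strategy replaces the law of the game by an equivalent law. It preserves every almost sure constraint, so no multiplier enters the first-order condition. A player can then be steered only by costs that he really bears. For the converse, we give each player an account, which he must work off before the terminal time.

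Several ideas come from economics. Describing incentives through the volatility of a continuation value is due to Sannikov \cite{San07,San08}; see Cvitani\'c et al.\ \cite{CPT} for contracts, and Possama\"i and Tangpi \cite{PT} for the weak formulation of large games. That incentives under noisy observation may require destroying value is known from Holmstr\"om \cite{Holm} and Abreu et al.\ \cite{AMP}. Trigger strategies produce limits other than mean field equilibria in the discrete games of Doncel et al.\ \cite{DGG} and the ergodic games of Cardaliaguet and Rainer \cite{CR}. Our contribution is the exact limit set and the strict gap for finite-horizon diffusion games, which have no principal and no transfers. We do not characterize random limit flows, and the equilibria constructed for Theorem \ref{thm:main} are path-dependent.

Section \ref{sec:FOC} proves the first-order condition, and Section \ref{sec:limit} proves the limit theorem. Section \ref{sec:Lag} compares the limit with the Lagrangian equilibrium and solves an example. Auxiliary proofs are in Appendix \ref{appendix}.

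\medskip
\noindent{\bf Notations.}\quad Functions on $\Td=\R^d/\mathbb{Z}^d$ are identified with periodic functions. Time marginals and empirical measures are projected on $\Td$.
\begin{center}
\begin{tabular}{ll}
$\mathcal{P}(\Td)$, $\Wc_1$ & Probability measures on $\Td$ and the $1$-Wasserstein distance\\
$m=(m_t)_{t\in[0,T]}$ & A flow, that is, a continuous path in $\mathcal{P}(\Td)$\\
$\dist(m,m')$ & $\sup_{t\in[0,T]}\Wc_1(m_t,m'_t)$\\
$\Law(\xi)$, $\Ent(Q|R)$ & Law of $\xi$ and relative entropy of $Q$ with respect to $R$\\
$\mathcal{E}(M)$ & Stochastic exponential of $M$\\
$e_1$ & First basis vector of $\R^d$
\end{tabular}
\end{center}

\section{First-Order Condition for Closed-Loop Equilibria}\label{sec:FOC}

Fix $T>0$, $x_0\in\R^d$, $\kappa\geq1$ and $L\in C^2(\R^d)$ with $\kappa^{-1}I\leq D^2L\leq\kappa I$. Define
\begin{align*}
H(p):=\sup_{a}\{-a\cdot p-L(a)\},\quad \af(p):=-\nabla H(p),\quad \D(a,p):=L(a)+a\cdot p+H(p).
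\end{align*}
Then $\kappa^{-1}I\leq D^2H\leq\kappa I$. The conditions $\D(a,p)=0$, $a=\af(p)$ and $p=-\nabla L(a)$ are equivalent, and
\begin{align}\label{eq:D}
2\kappa\,\D(a,p)\geq\max\left\{|a-\af(p)|^2,\ |p+\nabla L(a)|^2\right\}.
\end{align}

\subsection{A review of the weak formulation}

Let $N\geq2$, and let $X=(X^1,\ldots,X^N)$ be the canonical process on $\Omega=C([0,T];\R^{Nd})$. Under $\Pb$, the $X^i$ are independent Brownian motions started at $x_0$. Let $(\F_t)$ be the completed filtration. A \emph{closed-loop strategy} is a progressively measurable $\R^d$-valued process on $\Omega$. An \emph{outcome} of a profile $\alpha=(\alpha^1,\ldots,\alpha^N)$ is a probability $\Pb^\alpha\ll\Pb$ under which $\int_0^T|\alpha_t|^2\d t<\infty$ a.s.\ and
\begin{align*}
W:=X-X_0-\int_0^\cdot\alpha_t\,\d t
\end{align*}
is a Brownian motion. We use three standard facts, the last one also for a single path; see \cite[Chapter III]{JS} and \cite{Follmer}.
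\begin{itemize}
\item[(G1)] A profile has at most one outcome. Suppose that $\rho_n\leq T$ are increasing stopping times, that each $\int_0^{\rho_n}|\alpha_t|^2\d t$ is bounded, and that the outcome of $\alpha\mathbf{1}_{[0,\rho_n]}$ gives $\{\rho_n=T\}$ a probability tending to $1$. Then $\Pb^\alpha$ exists and is carried by $\bigcup_n\{\rho_n=T\}$.
\item[(G2)] Every $\Pb^\alpha$-local martingale is a constant plus a stochastic integral against $W$.
\item[(G3)] Let $Q$ be the outcome of $\beta$. Every $Q'\ll Q$ is the outcome of some $\beta+\gamma$, and $\Ent(Q'|Q)=\frac12\E^{Q'}\int_0^T|\gamma_t|^2\d t$. A Brownian motion $X$ with the same initial point and an adapted square integrable drift $\alpha$, on any filtered space, has a law absolutely continuous with respect to $\Pb$. If $Q\sim\Pb$, then $\Ent(\Law(X)|Q)\leq\frac12\E\int_0^T|\alpha_t-\beta_t(X)|^2\d t$.
\end{itemize}

Let $F^i:\Omega\to\R\cup\{+\infty\}$ be measurable and bounded below. The value $+\infty$ encodes almost sure constraints. The cost of player $i$ is
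\begin{align*}
J^i(\alpha):=\E^\alpha[\xi^i],\qquad \xi^i:=\int_0^TL(\alpha^i_t)\,\d t+F^i(X),
\end{align*}
with $J^i(\alpha):=+\infty$ if there is no outcome. We write $\bar J:=\frac1N\sum_iJ^i$.

\begin{definition}
A profile $\alpha$ is an $\epsilon$-equilibrium if, for every $i$, the cost $J^i(\alpha)$ is finite and $J^i(\alpha)\leq J^i(\tilde\alpha,\alpha^{-i})+\epsilon$ for every closed-loop strategy $\tilde\alpha$. An equilibrium is a $0$-equilibrium.
\end{definition}

\subsection{The first-order condition}

If $J^i(\alpha)<\infty$, then (G2) gives processes $Z^{ij}$ such that
\begin{align}\label{eq:rep}
C^i_t:=\E^\alpha[\xi^i|\F_t]=J^i(\alpha)+\sum_{j=1}^N\int_0^tZ^{ij}_s\cdot\d W^j_s.
\end{align}

\begin{theorem}[First-order condition]\label{thm:FOC}
Let $\alpha$ be an $\epsilon$-equilibrium. For all $i$ and $s>0$,
\begin{align*}
\Pb^\alpha\left(\int_0^T|Z^{ii}_t+\nabla L(\alpha^i_t)|^2\d t>s\right)\leq4\kappa\epsilon\left(16+\frac1s\right).
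\end{align*}
\end{theorem}

\begin{remark}
For $\epsilon=0$ this reads $Z^{ii}=-\nabla L(\alpha^i)$, as in a game without constraints. The bound depends neither on $N$ nor on the functions $F^i$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:FOC}]
Let $\gamma:=\af(Z^{ii})-\alpha^i$ and $\Gamma:=\mathcal{E}(\int\gamma\cdot\d W^i)$. Let $\tau$ be the minimum of $T$ and the exit time of $\Gamma$ from $(1/2,2)$. The deviation $\tilde\alpha:=\alpha^i+\gamma\mathbf{1}_{[0,\tau]}$ has outcome $\tilde\Pb=\Gamma_\tau\Pb^\alpha$. On $[0,\tau]$ we have $Z^{ii}\cdot\gamma+L(\tilde\alpha)-L(\alpha^i)=-\D(\alpha^i,Z^{ii})$. Hence
\begin{align*}
C^i_t+\int_0^t\left(L(\tilde\alpha_r)-L(\alpha^i_r)\right)\d r+\int_0^{t\wedge\tau}\D(\alpha^i_r,Z^{ii}_r)\,\d r
\end{align*}
is a $\tilde\Pb$-local martingale. It is bounded below, because $C^i_t-\int_0^tL(\alpha^i_r)\d r$ is, and so it is a supermartingale. This gives
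\begin{align*}
J^i(\tilde\alpha,\alpha^{-i})+\tilde\E\int_0^\tau\D(\alpha^i_t,Z^{ii}_t)\,\d t\leq J^i(\alpha).
\end{align*}
Since $\Gamma_\tau\geq1/2$, it follows that $\E^\alpha\int_0^\tau\D(\alpha^i,Z^{ii})\d t\leq2\epsilon$. By \eqref{eq:D}, both $\E^\alpha\int_0^\tau|\gamma|^2\d t$ and $\E^\alpha\int_0^\tau|Z^{ii}+\nabla L(\alpha^i)|^2\d t$ are at most $4\kappa\epsilon$. Finally,
\begin{align*}
\Pb^\alpha(\tau<T)\leq4\E^\alpha(\Gamma_\tau-1)^2\leq16\E^\alpha\int_0^\tau|\gamma_t|^2\d t\leq64\kappa\epsilon,
\end{align*}
and Markov's inequality completes the proof.
\end{proof}

\section{Games with Shared Constraints and Their Limits}\label{sec:limit}

\subsection{Formulation of the constrained game}

Let $f:[0,T]\times\Td\times\mathcal{P}(\Td)\to\R$, $g:\Td\to\R$ and $\phi^1,\ldots,\phi^k:[0,T]\times\Td\to\R$. For a flow $m$, put
\begin{align*}
\Phi(m):=\min_{1\leq\ell\leq k}\ \min_{t\in[0,T]}\int\phi^\ell(t,x)\,m_t(\d x).
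\end{align*}
We call $m$ \emph{feasible} if $\Phi(m)\geq0$. Let $\mu^N_t:=\frac1N\sum_i\delta_{X^i_t}$. The constrained game is the game of Section \ref{sec:FOC} with
\begin{align}\label{eq:game}
F^i(X):=\int_0^Tf(t,X^i_t,\mu^N_t)\,\d t+g(X^i_T)+\Pi^i,\qquad
\Pi^i:=\begin{cases}0,&\Phi(\mu^N)\geq0,\\+\infty,&\text{otherwise}.\end{cases}
\end{align}

A \emph{control} of the representative player consists of a filtered probability space, a Brownian motion $W$ in $\R^d$, and a progressive process $\alpha$ with $\E\int_0^T|\alpha_t|^2\d t<\infty$. Its state is $X=x_0+\int_0^\cdot\alpha_t\d t+W$, and its flow is $(\Law(X_t))_{t\in[0,T]}$. Its cost in the \emph{environment} $m$ is
\begin{align*}
J(\alpha;m):=\E\left[\int_0^T\left(L(\alpha_t)+f(t,X_t,m_t)\right)\d t+g(X_T)\right].
\end{align*}
The following assumption is in force from now on, except in Section \ref{sec:example}.

\begin{ass}\label{ass}
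\begin{itemize}
\item[{\rm(A1)}] The functions $f$ and $\phi^\ell$ are continuous, and Lipschitz in $x$ uniformly in the other variables. Moreover, $g\in C^3(\Td)$.
\item[{\rm(A2)}] Some control has a flow $m^\circ$ with $\Phi(m^\circ)>0$.
\item[{\rm(A3)}] The function $\phi^1(T,\cdot)$ takes a negative value.
\end{itemize}
\end{ass}

No monotonicity or potential structure is assumed. The map $\Phi$ is concave and Lipschitz. Let $\omega$ be a modulus of continuity of $f$ in the measure variable, uniform in $(t,x)$. By parabolic regularity, for every flow $m$ the equation
\begin{align*}
-\partial_tu-\tfrac12\Delta u+H(\nabla u)=f(t,x,m_t),\qquad u(T,\cdot)=g,
\end{align*}
has a solution $u=u^m\in C^{1,2}([0,T]\times\Td)$. Along any control,
\begin{align}\label{eq:ito}
\d u(t,X_t)=\left[\D(\alpha_t,\nabla u)-L(\alpha_t)-f(t,X_t,m_t)\right]\d t+\nabla u\cdot\d W_t.
\end{align}
Thus $V_0(m):=u^m(0,x_0)$ is the optimal cost without constraints. It is attained by the bounded feedback $\af(\nabla u)$, which is Lipschitz in $x$.

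\subsection{Contracts}

\begin{definition}\label{def:contract}
A contract in the environment $m$ consists of a control $\alpha$, a real process $B$ such that $(W,B)$ is a Brownian motion, an integrable $\F_0$-measurable variable $Y_0$, and a progressive process $\eta$ with $\int_0^T\eta_t^2\d t<\infty$ a.s. We require that the process defined by
\begin{align}\label{eq:Y}
\d Y_t=-\left(L(\alpha_t)+f(t,X_t,m_t)\right)\d t-\nabla L(\alpha_t)\cdot\d W_t+\eta_t\,\d B_t
\end{align}
satisfy $Y_t\geq u^m(t,X_t)$ for all $t\in[0,T]$, a.s. The cost of the contract is $\E Y_0$, and its flow is that of $\alpha$. With $\inf\varnothing=+\infty$, define
\begin{align*}
\VC(m):=\lim_{\delta\downarrow0}\inf\left\{\E Y_0;\ \text{contracts in the environment $m$ with flow within $\delta$ of $m$}\right\}.
\end{align*}
\end{definition}

Here $Y_t$ is the cost that the player still has to bear. Its sensitivity to his own noise is dictated by Theorem \ref{thm:FOC}. The term $\eta\,\d B$ is a fair lottery that he cannot influence, and $Y_T-g(X_T)\geq0$ is a fine. Since $Y+\int(L+f)\d t$ is a local martingale bounded below,
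\begin{align}\label{eq:JY}
J(\alpha;m)\leq\E Y_0.
\end{align}

We use two operations repeatedly.
\begin{itemize}
\item \emph{Mixing.} Choose one of finitely many controls or contracts at random at time $0$. Flows and costs are averaged.
\item \emph{Release.} Take any triple $(Y_0,\alpha,\eta)$ with $Y_0\geq V_0(m)$. Run \eqref{eq:Y} until the first time that $Y_t=u^m(t,X_t)$, and afterwards use $\alpha=\af(\nabla u^m)$ and $\eta=0$. By \eqref{eq:ito}, the equality persists, so the result is a contract. The flow changes by at most $\sqrt d$ times the probability of release.
\end{itemize}
Call a contract \emph{simple} if it is the release of a triple adapted to $(W,B)$ with the following properties: $Y_0$ is a constant, $\alpha$ is a bounded step process on a deterministic grid, and $\eta=\eta'+\eta''$ with $\eta'$ and $\int\eta''\d B$ bounded. The next two lemmas are proved in Appendix \ref{appendix}.

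\begin{lemma}\label{lem:simple}
In every environment there is a contract whose flow satisfies $\Phi>0$. Moreover, consider contracts in a fixed environment, with flows $m^n$, such that $\liminf_n\Phi(m^n)\geq0$ and $\limsup_n\E Y^n_0\leq c<\infty$. For every $\delta>0$ and all large $n$, there is a simple contract of cost at most $c+\delta$ whose flow $m'$ satisfies $\Phi(m')>0$ and $\dist(m',m^n)<\delta$.
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $r,K>0$ and $\chi(z):=(r^2-|z|^2)^{-3}$. There is $K_0>0$ such that, for every $K$-Lipschitz piecewise affine path $(z_t)$ in $\R^d$, the function
\begin{align*}
v(t,x):=g(x)+(T-t)\left(K_0+\chi(x-z_t)\right)
\end{align*}
satisfies $-\partial_tv-\frac12\Delta v+H(\nabla v)\geq\|f\|_\infty$ for a.e.\ $t\in[0,T]$ and all $x$ with $|x-z_t|<r$.
\end{lemma}

\subsection{Characterization of the closed-loop limits}

\begin{theorem}[Closed-loop limit theorem]\label{thm:main}
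Let Assumption \ref{ass} hold. For a deterministic flow $m$ and $c\in\R$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] along some sequence $N\to\infty$, the game \eqref{eq:game} has $\epsilon_N$-equilibria such that $\epsilon_N\to0$, $\dist(\mu^N,m)\to0$ in probability, and $\bar J\to c$;
\item[{\rm(ii)}] $\Phi(m)\geq0$ and $c\geq\VC(m)$;
\item[{\rm(iii)}] there are $\delta_N\to0$ such that, for all large $N$, the game \eqref{eq:game} has an exact equilibrium with $\dist(\mu^N,m)\leq\delta_N$ a.s.\ and $\max_i|J^i-c|\leq\delta_N$.
\end{itemize}
\end{theorem}

The proof rests on two propositions. The first allows any nonnegative penalties, so it also covers soft constraints when the penalty is counted in the cost.

\begin{prop}[From equilibria to contracts]\label{prop:lower}
In \eqref{eq:game}, let $\Pi^i:\Omega\to[0,\infty]$ be arbitrary measurable functions, which may depend on $N$. Consider $\epsilon_N$-equilibria with $\epsilon_N\to0$, and a flow $m$. Assume that $\dist(\mu^N,m)\to0$ in probability, or that $f$ does not depend on the measure. Then, for every $\delta>0$, there are contracts in the environment $m$ with costs $\bar J+\delta+o(1)$ and flows at distance $o(1)$ from $(\E^\alpha\mu^N_t)_{t\in[0,T]}$.
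\end{prop}

\begin{proof}
Let $\Delta^i:=\int_0^T(f(t,X^i_t,\mu^N_t)-f(t,X^i_t,m_t))\d t$. In both cases $\max_i\E^\alpha|\Delta^i|^2\to0$. Define
\begin{align*}
\hat Y^i_t:=\E^\alpha[\xi^i-\Delta^i|\F_t]-\int_0^t\left(L(\alpha^i_s)+f(s,X^i_s,m_s)\right)\d s.
\end{align*}
By \eqref{eq:ito} and $\Pi^i\geq0$, we have $\hat Y^i_t\geq u^m(t,X^i_t)$. Write the martingale part of $\hat Y^i$ as $\sum_j\int\hat Z^{ij}\cdot\d W^j$, and set $\varrho^i:=\hat Z^{ii}+\nabla L(\alpha^i)$. The It\^o isometry gives $\E^\alpha\int_0^T|\hat Z^{ii}-Z^{ii}|^2\d t\leq\E^\alpha|\Delta^i|^2$. Theorem \ref{thm:FOC} therefore shows that $\int_0^T|\varrho^i|^2\d t\to0$ in probability, uniformly in $i$.

By L\'evy's theorem, $\sum_{j\neq i}\hat Z^{ij}\cdot\d W^j=\eta^i\d B^i$ for some $\eta^i$ and $B^i$ such that $(W^i,B^i)$ is a Brownian motion. The process
\begin{align*}
Y^i:=\hat Y^i+\delta-\int_0^\cdot\varrho^i_t\cdot\d W^i_t
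\end{align*}
solves \eqref{eq:Y} with the control $\alpha^i$. Release occurs only if $\int\varrho^i\cdot\d W^i$ reaches $\delta$, and this has probability $o(1)$ uniformly in $i$. We obtain $N$ contracts with costs $J^i-\E^\alpha\Delta^i+\delta$. Mixing them with equal weights proves the claim.
\end{proof}

\begin{prop}[From contracts to equilibria]\label{prop:upper}
Let $\delta>0$. Suppose that a simple contract in the environment $m$ has cost $y$ and a flow $m'$ with $\Phi(m')>0$ and $\dist(m',m)<\delta$. Let $c\geq y+T\omega(\delta)+3\delta$. For all large $N$, the game \eqref{eq:game} has an exact equilibrium with $J^i=c$ for all $i$ and $\dist(\mu^N,m)\leq\delta$ a.s.
\end{prop}

\begin{remark}
The equilibrium has two phases. In the first, each player follows the contract, with a lottery drawn from his neighbour's noise. In the second, which usually occupies only a short time before $T$, he stays in a small moving ball and spends the remainder of his account on useless motion. If he fails to do so, everybody stops controlling.
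\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write $u=u^m$. Choose $r>0$ so that every flow within $6r$ of $m'$ is feasible and within $\delta$ of $m$. Extend $m'$ as a constant after $T$, and choose $h_0>0$ so that $\Wc_1(m'_s,m'_t)\leq r$ for $|s-t|\leq h_0$. Let $K_0$ be given by Lemma \ref{lem:barrier} with $K=\sqrt d/h_0$. Put $K_1:=K_0+r^{-6}+\|\partial_tu\|_\infty$, and choose $h\in(0,T)$ with $K_1h\leq\delta$. None of these constants depends on $N$. All processes below are defined $\Pb$-a.s., hence under every outcome.

\emph{Step 1: the first phase.} Read the indices modulo $N$. Let $(\bar\alpha^i,\bar Y^i,\bar\eta^i)$ be the simple contract evaluated at $(\bar W^i,\bar B^i)$, where
\begin{align*}
\bar W^i:=X^i-x_0-\int_0^\cdot\bar\alpha^i_t\,\d t,\qquad\bar B^i:=e_1\cdot\bar W^{i+1}.
\end{align*}
This system is solved forward in time, from one grid point or release time to the next. Indeed, there are finitely many such times, and between them each $\bar\alpha^i$ is either constant or equal to $\af(\nabla u(t,X^i_t))$. The profile $\bar\alpha$ is bounded, so it has an outcome $\Qb\sim\Pb$. Under $\Qb$, the process $\bar W$ is a Brownian motion and $X^i$ is the state of the contract driven by $(\bar W^i,\bar B^i)$. In particular, $\bar Y^i_t\geq u(t,X^i_t)$.

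Let $\mu^{N,i}$ be the empirical flow of the players other than $i-1$ and $i$, and set
\begin{align*}
P^i_t:=\Qb\left(\dist(\mu^{N,i},m')\geq r/2\ \big|\ \F_t\right).
\end{align*}
The event is a function of $(\bar W^j)_{j\neq i}$. Hence $P^i-P^i_0$ is a stochastic integral against these processes only. Under $\Qb$, the paths $X^j$ are identically distributed, and two of them are independent unless they are neighbours. The weak law of large numbers on path space gives $\max_iP^i_0\to0$. We take $N$ so large that $K_1TP^i_0\leq\delta$ and $\sqrt d/N\leq r/2$.

The first phase ends at
\begin{align*}
\sigma:=\inf\{t;\ \Wc_1(\mu^N_t,m'_t)\geq r\}\wedge(T-h).
\end{align*}
Since $\dist(\mu^{N,i},\mu^N)\leq\sqrt d/N$, we have $P^i_\sigma=1$ on $\{\sigma<T-h\}$. For $t\leq\sigma$, define $Z^i_t:=-\nabla L(\bar\alpha^i_t)$ and the account
\begin{align*}
Y^i_t:=\bar Y^i_t+c-y+K_1T(P^i_t-P^i_0)-\int_0^t\left(f(s,X^i_s,\mu^N_s)-f(s,X^i_s,m_s)\right)\d s.
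\end{align*}
The term in $P^i$ insures the player against an early second phase without changing his incentives. With $f^i_t:=f(t,X^i_t,\mu^N_t)$, equation \eqref{eq:Y} gives
\begin{align}\label{eq:account}
\d Y^i_t=\left(H(Z^i_t)-f^i_t\right)\d t+Z^i_t\cdot\d X^i_t+\d M^i_t,\qquad Y^i_0=c,
\end{align}
where $M^i_t:=\int_0^{t\wedge\sigma}\bar\eta^i_s\d\bar B^i_s+K_1T(P^i_{t\wedge\sigma}-P^i_0)$. The account is bounded below on $[0,\sigma]$, and
\begin{align}\label{eq:budget}
Y^i_\sigma\geq u(\sigma,X^i_\sigma)+2\delta+K_1TP^i_\sigma\geq u(\sigma,X^i_\sigma)+K_1(T-\sigma)+\delta.
\end{align}

\emph{Step 2: the second phase.} For large $N$, every element of $\mathcal{P}(\Td)$ is within $r$ of an $N$-point empirical measure from a fixed finite list. Take the configuration $X_\sigma$ at time $\sigma$. At each time $\sigma+nh_0$, $n\geq1$, take a configuration within $r$ of $m'_{\sigma+nh_0}$. Consecutive empirical measures are within $3r$ of each other. Match them optimally and interpolate along shortest segments of the torus. This gives $\F_\sigma$-measurable, $K$-Lipschitz paths $z^i$ in $\R^d$ with $z^i_\sigma=X^i_\sigma$, whose empirical measure is within $5r$ of $m'_t$ for $t\geq\sigma$. Consequently,
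\begin{align}\label{eq:tube}
|X^i_t-z^i_t|\leq r\ \text{ for all $i$ and $t\in[\sigma,T]$}\quad\Longrightarrow\quad\dist(\mu^N,m')\leq6r.
\end{align}

Let $v^i$ be the function of Lemma \ref{lem:barrier} for the path $z^i$. After $\sigma$, we continue \eqref{eq:account} with
\begin{align*}
Z^i_t:=\nabla v^i(t,X^i_t)+\theta^i_t,\qquad\theta^i_t:=\frac{S^i_t\,e_1}{\sqrt{T-t}},\qquad S^i_t:=Y^i_t-v^i(t,X^i_t).
\end{align*}
By \eqref{eq:budget}, $S^i_\sigma\geq\delta$. It\^o's formula gives
\begin{align}\label{eq:S}
\d S^i_t=\left[b^i_t+H(\nabla v^i+\theta^i_t)-H(\nabla v^i)\right]\d t+\theta^i_t\cdot\d X^i_t,
\end{align}
where $b^i:=-\partial_tv^i-\frac12\Delta v^i+H(\nabla v^i)-f^i\geq0$. For $t<T$ and $|X^i_t-z^i_t|<r$, this equation has locally Lipschitz coefficients. Apart from $b^i$, each coefficient is $S^i$ times a locally bounded process. Hence the local solution stays positive. It follows that the solution can be continued in $[\sigma,T)$, with $X^i$ inside its ball, as long as $Y^i$ stays bounded. Define the failure times
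\begin{align*}
\zeta^i:=\lim_{n\to\infty}\inf\{t\in[\sigma,T);\ Y^i_t\geq n\}\in(\sigma,T]\cup\{\infty\},\qquad\zeta:=\min_i\zeta^i.
\end{align*}

We claim that, $\Pb$-a.s.\ on $\{\zeta^i\geq T\}$,
\begin{align}\label{eq:end}
\zeta^i=\infty,\qquad\int_0^T|Z^i_t|^2\d t<\infty,\qquad Y^i_T:=\lim_{t\uparrow T}Y^i_t=g(X^i_T).
\end{align}
Since $\sigma<T$, the event $|X^i_T-z^i_T|=r$ is null. Thus, on $\{\zeta^i\geq T\}$, the path $X^i-z^i$ stays in a compact subset of the open ball, and $b^i$ and $\nabla v^i$ are bounded along it. The drift in \eqref{eq:S} then lies between $|\theta^i|^2/(4\kappa)-C$ and $\kappa|\theta^i|^2+C$, with a finite random $C$.

Let $\Theta_t:=\int_\sigma^t|\theta^i_s|^2\d s$, and suppose that $\Theta_{T-}=\infty$. The martingale part of \eqref{eq:S} is then $o(\Theta_t)$ as $t\uparrow T$. So $S^i_t\geq\Theta_t/(8\kappa)>0$ on some interval $[t_0,T)$, and
\begin{align*}
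\int_{t_0}^T\frac{\d t}{T-t}=\int_{t_0}^T\frac{\d\Theta_t}{(S^i_t)^2}<\infty,
\end{align*}
which is false. Therefore $\Theta_{T-}<\infty$, and $S^i_t$ converges by \eqref{eq:S}. Its limit is $0$, because $\int_\sigma^T(S^i_t)^2(T-t)^{-1}\d t<\infty$. As $v^i(T,\cdot)=g$, this proves \eqref{eq:end}.

\emph{Step 3: the profile and its outcome.} Define
\begin{align*}
\alpha^i_t:=\af(Z^i_t)\quad\text{for }t<\zeta\wedge T,\qquad\alpha^i_t:=0\quad\text{otherwise}.
\end{align*}
Let $G^i:=Y^i+\int_0^\cdot(L(\alpha^i_t)+f^i_t)\d t$ and $\rho_n:=\inf\{t;\ \max_iG^i_t\geq n\}\wedge T$. The accounts are bounded below and $L$ grows quadratically, so $\int_0^{\rho_n}|\alpha_t|^2\d t$ is bounded. Under the outcome of $\alpha\mathbf{1}_{[0,\rho_n]}$, equation \eqref{eq:account} shows that each $G^i_{\cdot\wedge\rho_n}$ is a local martingale. It is bounded below uniformly in $n$, so $\{\rho_n<T\}$ has probability $O(N/n)$.

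By (G1), the outcome $\Pb^\alpha$ exists and $\zeta=\infty$ holds $\Pb^\alpha$-a.s. By \eqref{eq:tube}, $\mu^N$ is a.s.\ feasible and within $\delta$ of $m$. Moreover, $G^i$ is a supermartingale, and $G^i_T=\xi^i$ by \eqref{eq:end}. Hence $J^i(\alpha)\leq c$.

\emph{Step 4: deviations.} Let player $i$ use any strategy $\tilde\alpha$ of finite cost, possibly $\alpha^i$ itself. Let $\tilde\Pb$ be the outcome and $\tilde W$ its Brownian motion. On $\{\zeta<T\}$, the other players are independent Brownian motions after $\zeta$. By (A3), with positive conditional probability they all end in an open set where $\phi^1(T,\cdot)\leq-c_0$, for a fixed $c_0>0$. If $(N-1)c_0>\|\phi^1\|_\infty$, the constraint is then violated wherever $X^i_T$ is. Since the cost is finite, $\zeta\geq T$ holds $\tilde\Pb$-a.s., and \eqref{eq:end} applies.

Put $\varrho:=Z^i+\nabla L(\tilde\alpha)$. By \eqref{eq:account}, the realized cost of player $i$ equals
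\begin{align}\label{eq:dev}
c+M^i_T-\int_0^T\nabla L(\tilde\alpha_t)\cdot\d\tilde W^i_t+U,\qquad U:=\int_0^T\D(\tilde\alpha_t,Z^i_t)\,\d t+\int_0^T\varrho_t\cdot\d\tilde W^i_t.
\end{align}
For $j\neq i$, we have $\bar W^j=\tilde W^j$ on $[0,\sigma]$. Thus $M^i$ is the sum of a bounded $\tilde\Pb$-local martingale and a Brownian integral of a bounded process, and $\tilde\E M^i_T=0$. The integral of $\nabla L(\tilde\alpha)$ is square integrable and has mean zero. Hence $U$ is integrable. By \eqref{eq:D},
\begin{align*}
e^{-U/\kappa}\leq\mathcal{E}\left(-\kappa^{-1}\int\varrho\cdot\d\tilde W^i\right)_T,
\end{align*}
and Jensen's inequality gives $\tilde\E U\geq0$. Therefore $J^i(\tilde\alpha,\alpha^{-i})\geq c$. Together with Step 3, this shows that $\alpha$ is an equilibrium with $J^i(\alpha)=c$.
\end{proof}

\begin{remark}
Deviations are not deterred by making the game ill-posed. Apply the localization of Step 3 to the players $j\neq i$, up to time $\zeta$. It shows that an outcome exists whenever $\int_0^T|\tilde\alpha_t|^2\d t$ is bounded.
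\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (i). The continuity of $\Phi$ gives $\Phi(m)\geq0$. The mean flows converge to $m$, so Proposition \ref{prop:lower} gives $\VC(m)\leq c+\delta$ for every $\delta>0$. This proves (ii).

Assume (ii), and fix $\delta>0$. By Lemma \ref{lem:simple}, there is a simple contract of cost at most $c+\delta$ with $\Phi(m')>0$ and $\dist(m',m)<\delta$. For all large $N$, Proposition \ref{prop:upper} gives an equilibrium with costs $c+T\omega(\delta)+4\delta$ and $\dist(\mu^N,m)\leq\delta$. Letting $\delta$ tend to zero slowly with $N$ proves (iii). Clearly, (iii) implies (i).
\end{proof}

\section{Lagrangian Equilibria and the Cost of the Multiplier}\label{sec:Lag}

\subsection{The mean field game with expectation constraints}

For a flow $m$, let
\begin{align*}
\VL(m):=\inf\left\{J(\alpha;m);\ \E[\phi^\ell(t,X_t)]\geq0\ \text{ for all $\ell$ and $t$}\right\}.
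\end{align*}
We call $m$ a \emph{Lagrangian equilibrium} if a control with flow $m$ attains this infimum. This is the constrained MFG of \cite[Section 4.2]{BWY}, in weak formulation and for the present data. We say that the constraints \emph{bind} if $\VL(m)>V_0(m)$. By \eqref{eq:ito}, they bind at a Lagrangian equilibrium exactly when it is not an equilibrium of the unconstrained MFG.

Only the classical multiplier rule is needed. The next lemma is proved in Appendix \ref{appendix}.

\begin{lemma}\label{lem:mult}
Fix a flow $m$. There are finite nonnegative measures $\lambda^\ell$ on $[0,T]$ with the following properties. Set $\Lambda:=\sum_\ell\int_{[0,T]}\phi^\ell(t,X_t)\lambda^\ell(\d t)$. There are progressive functionals $Y^*$ and $Z^*$ of one path, with $Y^*$ bounded, such that along every control
\begin{align}\label{eq:Ystar}
\d Y^*_t=\left[\D(\alpha_t,Z^*_t)-L(\alpha_t)-f(t,X_t,m_t)\right]\d t+Z^*_t\cdot\d W_t,
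\end{align}
with $Y^*_0=\VL(m)$ and $Y^*_T=g(X_T)-\Lambda$. Moreover,
\begin{align}\label{eq:lag}
J(\alpha;m)-\E\Lambda=\VL(m)+\E\int_0^T\D(\alpha_t,Z^*_t)\,\d t.
\end{align}
The drift $\alpha^*:=\af(Z^*)$ defines a control whose state has a law $Q$ equivalent to the Wiener measure. If $m$ is a Lagrangian equilibrium, then $Q$ has flow $m$ and $\E^Q\Lambda=0$.
\end{lemma}

\begin{theorem}[Cost of the multiplier]\label{thm:gap}
Let Assumption \ref{ass} hold, and let $m$ be a Lagrangian equilibrium at which the constraints bind. Then
\begin{align}\label{eq:gap}
\VL(m)<\VC(m)\leq\VL(m)+\sum_{\ell=1}^k\int_{[0,T]}\max_x\phi^\ell(t,x)\,\lambda^\ell(\d t).
\end{align}
Thus $m$ is a limit of closed-loop equilibrium flows. However, any $\epsilon_N$-equilibria with $\epsilon_N\to0$ and $\dist(\mu^N,m)\to0$ in probability satisfy $\liminf_N\bar J\geq\VC(m)>\VL(m)$.
\end{theorem}

The strict inequality follows from the next lemma.

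\begin{lemma}\label{lem:gap}
Consider contracts in an environment $m$, with flows $m^n$, such that $\liminf_n\Phi(m^n)\geq0$ and $\limsup_n\E Y^n_0\leq\VL(m)$. Then $\VL(m)=V_0(m)$.
\end{lemma}

\begin{proof}
Evaluate the functionals of Lemma \ref{lem:mult} along the state $X^n$, and put $\gamma^n:=\alpha^n-\alpha^*$. We have $\liminf_n\E\Lambda(X^n)\geq0$. Hence \eqref{eq:JY}, \eqref{eq:lag} and \eqref{eq:D} give
\begin{align}\label{eq:strong}
\E\Lambda(X^n)\to0,\qquad\E\int_0^T\left(|\gamma^n_t|^2+|Z^*_t+\nabla L(\alpha^n_t)|^2\right)\d t\to0.
\end{align}
By (G3) and Pinsker's inequality, $\Law(X^n)\to Q$ in total variation. In particular, $\E^Q\Lambda=0$.

By (G2), the bounded martingale $\Lambda_t:=\E^Q[\Lambda|\F_t]$ satisfies $\d\Lambda_t=\psi_t\cdot(\d X_t-\alpha^*_t\d t)$ for a progressive functional $\psi$. Along $X^n$, this reads $\d\Lambda_t=\psi_t\cdot(\d W_t+\gamma^n_t\d t)$. Apply It\^o's formula to $\Lambda_t^2$, localize, and use Young's inequality. This gives
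\begin{align*}
\E\int_0^T|\psi_t|^2\d t\leq\|\Lambda\|_\infty^2\left(2+4\E\int_0^T|\gamma^n_t|^2\d t\right).
\end{align*}
Therefore $A_n:=\int_0^T|\psi_t\cdot\gamma^n_t|\d t\to0$ in $L^1$. Define
\begin{align*}
M^n_t:=Y^n_t-Y^*_t-\Lambda_t+\int_0^t\left(\D(\alpha^n_s,Z^*_s)+\psi_s\cdot\gamma^n_s\right)\d s.
\end{align*}
By \eqref{eq:Y} and \eqref{eq:Ystar},
\begin{align*}
\d M^n_t=-\left(\nabla L(\alpha^n_t)+Z^*_t+\psi_t\right)\cdot\d W_t+\eta^n_t\,\d B_t.
\end{align*}
Since $M^n\geq-C-A_n$, this local martingale is a supermartingale. We have $\limsup_n\E M^n_0\leq0$. We also have $M^n_T\geq-A_n$, because $Y^n_T\geq g(X^n_T)$. The maximal inequality for supermartingales gives, for $a>0$,
\begin{align*}
a\,\Pb\left(\sup_t|M^n_t|\geq a\right)\leq\E M^n_0+2\E A_n\leq o(1).
\end{align*}
The processes $M^n$ are continuous, so $\langle M^n\rangle_T\to0$ in probability. With \eqref{eq:strong}, this yields $\int_0^T|\psi_t(X^n)|^2\d t\to0$ in probability. By the convergence in total variation, $\psi=0$ under $Q$. Thus $\Lambda=0$ a.s.\ under $Q$, and hence under every control. Minimizing \eqref{eq:lag} over all controls now gives $V_0(m)=\VL(m)$.
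\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
If $\VC(m)\leq\VL(m)$, Definition \ref{def:contract} provides contracts as in Lemma \ref{lem:gap}, so the constraints do not bind. This proves the strict inequality. For the upper bound, let $\bar\Lambda$ be the sum in \eqref{eq:gap}, so that $\Lambda\leq\bar\Lambda$. Under $Q$, the process $Y:=Y^*+\bar\Lambda$ solves \eqref{eq:Y} with $\alpha=\alpha^*$ and $\eta=0$. By \eqref{eq:ito}, $Y_t-u^m(t,X_t)$ is a bounded supermartingale. Its terminal value is $\bar\Lambda-\Lambda\geq0$, so it is nonnegative. We have found a contract with flow $m$ and cost $\VL(m)+\bar\Lambda$. The remaining assertions follow from Theorem \ref{thm:main}.
\end{proof}

The gap needs both the almost sure constraint and the closed-loop information. An \emph{open-loop profile} consists of $N$ controls on one filtered space, driven by an $Nd$-dimensional Brownian motion. A deviation replaces one control by another adapted process, and leaves the other processes unchanged. The following proposition is proved in Appendix \ref{appendix}.

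\begin{prop}[Open-loop controls and constraints in expectation]\label{prop:other}
Let Assumption \ref{ass} hold, and let $m$ be a Lagrangian equilibrium. For large $N$, each of the following games has $\epsilon_N$-equilibria with $\epsilon_N\to0$, $\dist(\mu^N,m)\to0$ in probability, and $\bar J\to\VL(m)$:
\begin{itemize}
\item[{\rm(i)}] the closed-loop game in which the almost sure constraint is replaced by $\Phi((\E\mu^N_t)_t)\geq0$;
\item[{\rm(ii)}] the open-loop game with the almost sure constraint $\Phi(\mu^N)\geq0$.
\end{itemize}
\end{prop}

\subsection{Quadratic costs and the best equilibrium}

Let $R^m$ be the law of the state under the feedback $\af(\nabla u^m)$, and define
\begin{align*}
\mathcal{H}(m):=\inf\left\{\Ent(Q'|R^m);\ Q'\text{ is a path law with flow }m\right\}.
\end{align*}
If $L(a)=\frac12|a|^2$, then \eqref{eq:ito} and (G3) show that the cheapest control with path law $Q'$ costs $V_0(m)+\Ent(Q'|R^m)$. The decomposition into level sets and the entropy estimate in the next proof are borrowed from the theory of channel simulation; see Li and El Gamal \cite{LEG} and Goc and Flamich \cite{GF}.

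\begin{prop}[Entropy bounds]\label{prop:entropy}
Let Assumption \ref{ass} hold and $L(a)=\frac12|a|^2$. For every flow $m$,
\begin{align*}
\mathcal{H}(m)\leq\VC(m)-V_0(m)\leq\mathcal{H}(m)+\log(1+\mathcal{H}(m))+1.
\end{align*}
Hence the deterministic limit flows of equilibria with bounded average cost are exactly the feasible flows with $\mathcal{H}(m)<\infty$.
\end{prop}

\begin{proof}
Write $R=R^m$. The lower bound follows from \eqref{eq:JY} and the weak compactness of the level sets of $\Ent(\cdot|R)$.

For an event $A$ with $R(A)>0$, let $h_t:=R(A|\F_t)$. Under $R(\cdot|A)$, the drift is $-\nabla u^m+\gamma$, where $\d\log h_t=\gamma_t\cdot\d W_t+\frac12|\gamma_t|^2\d t$. By \eqref{eq:ito}, $Y_t:=u^m(t,X_t)-\log h_t$ defines a contract of cost $V_0(m)-\log R(A)$.

Let $qR$ have flow $m$ and entropy at most $E\in(0,\infty)$. Conditioning $q$ on finer and finer finite partitions approximates it in $L^1(R)$ without increasing the entropy. By the definition of $\VC$, it is enough to find a contract of the required cost for each of these approximations. So assume that $q$ takes finitely many values.

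The function $w(s):=R(q>s)$ is a probability density on $(0,\infty)$, and $qR=\int_0^\infty R(\cdot|q>s)w(s)\d s$ is a finite mixture. The corresponding mixed contract costs $V_0(m)-\int w\log w\,\d s$. Also,
\begin{align*}
\int_1^\infty w(s)\log s\,\d s=\E^R\left[(q\log q-q+1)\mathbf{1}_{\{q>1\}}\right]\leq E.
\end{align*}
Compare $w$ with the probability density $(1+E)^{-1}\min\{1,s^{-1-1/E}\}$. Gibbs' inequality gives $-\int w\log w\,\d s\leq\log(1+E)+E+1$. Let $E\downarrow\mathcal{H}(m)$. The last assertion follows from Theorem \ref{thm:main}.
\end{proof}

Suppose now that $f$ does not depend on the measure. Then $u$, $R$, $V_0$ and $\VL$ do not depend on the environment. Consider the problem
\begin{align}\label{eq:CMFC}
\begin{cases}
\text{minimize $\E Y_0$ over $(Y_0,\alpha,\eta)$;}\\
\text{subject to $X=x_0+\int_0^\cdot\alpha_t\d t+W$ and \eqref{eq:Y},}\\
\qquad\qquad\quad\E[\phi^\ell(t,X_t)]\geq0\ \text{ for all $\ell$ and $t$,}\\
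\qquad\qquad\quad Y_t-u(t,X_t)\geq0\ \text{ for all $t$, a.s.,}
\end{cases}
\end{align}
and denote its value by $V_*$. This problem has a controlled diffusion coefficient, expectation constraints and a pathwise constraint. The next result needs no assumption on the convergence of the flows.

\begin{corollary}[Limit of the best equilibrium cost]\label{cor:best}
Let Assumption \ref{ass} hold, and let $f$ be independent of the measure.
\begin{itemize}
\item[{\rm(i)}] As $N\to\infty$, the infimum of $\bar J$ over all profiles tends to $\VL$, and its infimum over all equilibria tends to $V_*<\infty$. If the constraints bind, then $V_*>\VL$.
\item[{\rm(ii)}] Suppose in addition that $L(a)=\frac12|a|^2$ and that the flow of $R$ satisfies $\Phi=0$. Replace each $\phi^\ell$ by $\phi^\ell-\epsilon$. There is $C>0$ such that, for all small $\epsilon>0$,
\begin{align*}
\VL-V_0\leq C\epsilon^2,\qquad V_*-V_0\geq\frac{\epsilon}{C\log(1/\epsilon)}.
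\end{align*}
\end{itemize}
\end{corollary}

\begin{proof}
(i) The first limit is \eqref{eq:coop} in Appendix \ref{appendix}. Lemma \ref{lem:simple} gives $V_*<\infty$. Apply Theorem \ref{thm:main} to the flow of a nearly optimal contract in \eqref{eq:CMFC}. It shows that the upper limit of the best equilibrium cost is at most $V_*$. Conversely, the mean flow of an equilibrium is feasible, by the concavity of $\Phi$. Proposition \ref{prop:lower} and Lemma \ref{lem:simple} therefore show that the lower limit is at least $V_*$. The strict inequality follows from Lemma \ref{lem:gap}.

(ii) Truncating and normalizing the density in (A2), we find a law $q^\circ R$ with $q^\circ$ bounded and $\Phi>0$. With $s$ a suitable multiple of $\epsilon$, the law $(1-s+sq^\circ)R$ satisfies the new constraints. Its entropy is at most $s^2\|q^\circ-1\|_\infty^2$, which proves the first bound.

Take a contract that satisfies the new constraints and has $y:=\E Y_0-V_0\leq1$. By \eqref{eq:JY} and \eqref{eq:ito}, $y>0$. Let $\Theta:=\int_0^T|\alpha_t+\nabla u|^2\d t$. The process
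\begin{align*}
G_t:=Y_t-u(t,X_t)+\frac12\int_0^t|\alpha_s+\nabla u|^2\d s
\end{align*}
is a nonnegative local martingale with $\E G_0=y$ and $\langle G\rangle_T\geq\Theta$. Thus $\E\Theta\leq2y$. It reaches a level $s>0$ with probability at most $y/s$, and its expected quadratic variation before that time is at most $sy$. Hence $\Pb(\Theta>s^2)\leq\min\{1,2y/s,2y/s^2\}$. Integration gives $\E\sqrt\Theta\leq3y+2y\log(1/y)$.

Couple $X$ with the optimal unconstrained state by using the same $W$. By Gronwall's lemma, the two flows are within $C\E\sqrt\Theta$ of each other. Their values of the original function $\Phi$ differ by at least $\epsilon$. Therefore $\epsilon\leq Cy(1+\log(1/y))$, which proves the second bound.
\end{proof}

\subsection{An illustrative example: strategies based on the empirical mean}\label{sec:example}

The equilibria of Proposition \ref{prop:upper} monitor each player separately. Without such monitoring, the loss can be much larger. We return to the setting of Section \ref{sec:FOC}, on $\R^d$, with $L(a)=\frac12|a|^2$ and $\bar X:=\frac1N\sum_iX^i$. Let $A\subset C([0,T];\R^d)$ be any Borel set with $p:=\Pb(\bar X\in A)\in(0,1)$. Take $F^i=0$ if $\bar X\in A$, and $F^i=+\infty$ otherwise. By (G3), the social optimum is
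\begin{align*}
\min_\alpha\bar J(\alpha)=\frac1N\log\frac1p.
\end{align*}
Let $h_t:=\Pb(\bar X\in A|\F_t)$. Define the functional $b$ of $\bar X$ by $\d h_t=Nh_tb_t\cdot\d\bar X_t$ while $h_t>0$, and by $b=0$ afterwards. The social optimum is attained by $\alpha^i=b$ for all $i$.

\begin{prop}[Exact efficiency loss]\label{prop:example}
In this game, let $c_N:=N/(2N-1)$. Every equilibrium whose strategies are functionals of $\bar X$ satisfies $\bar J\geq c_N\log(1/p)$. The profile $\alpha^i=c_Nb$ is such an equilibrium, and it attains the bound. Its cost is $N^2/(2N-1)$ times the social optimum.
\end{prop}

\begin{proof}
Let $\alpha$ be such an equilibrium, and let $\bar\alpha$ and $\bar W$ denote averages over the players. By (G2) in the filtration of $\bar X$, the martingale \eqref{eq:rep} is an integral against $\bar W$. Theorem \ref{thm:FOC} identifies it:
\begin{align*}
J^i-N\int_0^t\alpha^i_s\cdot\d\bar W_s=C^i_t\geq\frac12\int_0^t|\alpha^i_s|^2\d s.
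\end{align*}
Write $N\int_0^t\bar\alpha_s\cdot\d\bar W_s=\beta(\Theta_t)$, where $\beta$ is a Brownian motion and $\Theta_t:=N\int_0^t|\bar\alpha_s|^2\d s$. Averaging over $i$ gives $\beta(\Theta_t)+\Theta_t/(2N)\leq\bar J$ for all $t$. Therefore
\begin{align*}
\Theta_T\leq\tau:=\inf\{s;\ \beta(s)+s/(2N)>\bar J\}.
\end{align*}
The law of $\bar X$ has density $\exp(\beta(\Theta_T)+\Theta_T/2)$ with respect to its law under $\Pb$, and is carried by $A$. Optional stopping and the Laplace transform of $\tau$ give
\begin{align*}
p\geq\E^\alpha\left[e^{-\beta(\Theta_T)-\Theta_T/2}\right]\geq\E\left[e^{-\beta(\tau)-\tau/2}\right]=e^{-(2-1/N)\bar J}.
\end{align*}
This is the lower bound.

Now put $\Theta_t:=N\int_0^t|b_s|^2\d s$ and $\nu:=c_N-\frac12=\frac1{2(2N-1)}$. Under $\Pb$, the events $\{\Theta_T<\infty\}$, $\{h_T=1\}$ and $\{\bar X\in A\}$ coincide a.s. Suppose that player $i$ uses $\tilde\alpha$ and the others use $c_Nb$. While $h>0$, It\^o's formula gives, for a Brownian motion $\beta$,
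\begin{align}\label{eq:logh}
\log h_t=\log p+\beta(\Theta_t)-\nu\Theta_t+\int_0^tb_s\cdot\tilde\alpha_s\,\d s.
\end{align}
For $\tilde\alpha=c_Nb$, the right side is $\log p+\beta(\Theta_t)+\nu\Theta_t$. As $h\leq1$, the clock $\Theta$ is bounded by the first passage time of $\beta(s)+\nu s$ above $\log(1/p)$, which is integrable. Stopping when $\Theta$ reaches $n$ and using (G1), we see that the outcome exists and that $\bar X\in A$ a.s. Wald's identity gives $\nu\E\Theta_T=\log(1/p)$. Each player's cost is thus $c_N^2\E\Theta_T/(2N)=c_N\log(1/p)$.

For any deviation of finite cost, \eqref{eq:logh} holds at $T$ with $h_T=1$. Young's inequality then gives
\begin{align*}
\frac\nu4\Theta_T\leq\sup_{s\geq0}\left(\beta(s)-\frac\nu4s\right)+\frac1{2\nu N}\int_0^T|\tilde\alpha_t|^2\d t,
\end{align*}
so $\Theta_T$ is integrable. Take expectations in \eqref{eq:logh} and use $b\cdot\tilde\alpha\leq\nu N|b|^2+|\tilde\alpha|^2/(2c_N)$. The deviation costs at least $c_N\log(1/p)$.
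\end{proof}

For instance, take $d=1$, $x_0=0$ and the constraint $\bar X_T\geq a>0$. Then $\log(1/p)\sim Na^2/(2T)$. In the MFG with the constraint $\E X_T\geq a$, the player uses the constant drift $a/T$ and pays $a^2/(2T)$. In the symmetric Markov equilibrium of Proposition \ref{prop:example}, each player pays $(1+o(1))Na^2/(4T)$.

\appendix
\section{Proofs of Auxiliary Results}\label{appendix}

\begin{proof}[Proof of Lemma \ref{lem:simple}]
Write $u$ and $V_0$ for the objects associated with the environment. Take the control of (A2), $\eta=0$ and a large constant $Y_0$. The process $Y-Y_0$ is continuous and does not depend on $Y_0$, so the probability of release tends to zero as $Y_0\to\infty$. This gives a contract with $\Phi>0$. Mix it, with a small fixed weight, with the $n$-th given contract. For large $n$, the mixture has $\Phi>0$, cost at most $c+\delta/2$, and flow within $\delta/2$ of $m^n$. It remains to approximate the flow of a fixed contract $(Y_0,\alpha,\eta)$ by flows of simple contracts of cost at most $\E Y_0+\delta/2$.

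Choose bounded adapted step processes $(\alpha^j,\eta^j)$ that converge to $(\alpha,\eta)$ in $L^2(\d t)$, in probability. We take them to vanish on the first grid interval $[0,t_1]$, where $t_1\to0$ as $j\to\infty$. Put $y^j:=Y_0\wedge j+\delta/2$, so that $y^j\geq V_0+\delta/2$ for large $j$. The corresponding processes $(X^j,Y^j)$, without release, converge uniformly in probability to $(X,Y+\delta/2)$. Hence, with probability tending to one, $Y^j_t>u(t,X^j_t)$ for all $t$.

Let $B':=B-B_{\cdot\wedge t_1}$. At each grid point, the future increments of $(W,B')$ are independent of the past, including the control values chosen so far. We apply the transfer theorem \cite[Theorem 6.10]{Kall}, which realizes a conditional law by means of an independent uniform variable, successively at the grid points. Without changing the joint law, we may then assume that $y^j$ is a function of one atomless variable $\vartheta$ independent of $(W,B')$, and that each control value is a function of $\vartheta$ and the past of $(W,B')$. Take $\vartheta=B_{t_1}$.

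In the formula for $Y^j_t$, replace $y^j$ by the bounded martingale
\begin{align*}
\E[y^j\,|\,B_s,\ s\leq t]=\E y^j+\int_0^t\eta''_s\,\d B_s.
\end{align*}
This changes nothing on $[t_1,T]$. On $[0,t_1]$, we have $Y^j_t-u(t,X^j_t)\geq\delta/2-C(t+|W_t|)$. So the probability of release still tends to zero. The released contracts are simple and have the required costs and flows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
Let $s:=T-t$. We use $H(p)\geq|p|^2/(4\kappa)-C$ and Young's inequality, with constants independent of $K_0$ and of the path:
\begin{align*}
-\partial_tv-\tfrac12\Delta v+H(\nabla v)
&\geq K_0-C+\chi-Ks|\nabla\chi|-\frac s2\Delta\chi+\frac{s^2}{8\kappa}|\nabla\chi|^2\\
&\geq K_0-C'+\chi+\frac{s^2}{16\kappa}|\nabla\chi|^2-\frac s2\Delta\chi\\
&\geq K_0-C'+\frac s2\left(\kappa^{-1/2}\chi^{1/2}|\nabla\chi|-\Delta\chi\right).
\end{align*}
Near the sphere $|z|=r$, the term $\chi^{1/2}|\nabla\chi|$ is of order $(r^2-|z|^2)^{-11/2}$, while $\Delta\chi$ is of order $(r^2-|z|^2)^{-5}$. The last bracket is therefore bounded below on the ball, and any large $K_0$ works.
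\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
By mixing, the pairs formed by the cost of a control and its constraint functions $t\mapsto\E\phi^\ell(t,X_t)$ form a convex subset of $\R\times C([0,T];\R^k)$. This set is disjoint from the open convex set of pairs with cost below $\VL(m)$ and strictly positive functions. Separate the two sets. By (A2), the coefficient of the cost does not vanish. The Riesz representation theorem gives nonnegative measures $\lambda^\ell$ with
\begin{align}\label{eq:dual}
\VL(m)=\inf_\alpha\left\{J(\alpha;m)-\E\Lambda\right\}.
\end{align}
On the Wiener space of one path, consider the backward equation
\begin{align*}
\d Y^*_t=\left(H(Z^*_t)-f(t,X_t,m_t)\right)\d t+Z^*_t\cdot\d X_t,\qquad Y^*_T=g(X_T)-\Lambda.
\end{align*}
Its terminal value is bounded, and its generator is continuous with quadratic growth. It therefore has a solution with $Y^*$ bounded \cite{Kob}, and $\int Z^*\cdot\d X$ is then a BMO martingale. The same holds for $\int\alpha^*\cdot\d X$. The exponential of a continuous BMO martingale is uniformly integrable \cite{Kaz}, which gives the equivalent law $Q$.

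By absolute continuity, the equation holds along every control, where it takes the form \eqref{eq:Ystar}. Localizing and using the boundedness of $Y^*$, we find that $\alpha^*$ has finite cost, and that \eqref{eq:lag} holds with $Y^*_0$ in place of $\VL(m)$. Then \eqref{eq:dual} gives $Y^*_0=\VL(m)$. If a control attains $\VL(m)$, it has $\E\Lambda\geq0$. So \eqref{eq:lag} forces $\E\Lambda=0$ and $\alpha=\alpha^*(X)$, and its state has law $Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:other}]
In both parts, a deviation leaves the joint law of the other states unchanged, and one player moves $\mu^N$ by at most $\sqrt d/N$. Hence, once $\dist(\mu^N,m)\to0$ in probability, true costs and costs in the environment $m$ differ by $o(1)$, uniformly over players and feasible deviations. It suffices to work in the environment $m$.

(i) Let each player use $\alpha^*(X^i)$. The states are independent with law $Q$, so the profile is feasible and $\mu^N\to m$. A feasible deviation of player $i$ satisfies $\E\Lambda(X^i)+(N-1)\E^Q\Lambda\geq0$, that is, $\E\Lambda(X^i)\geq0$. By \eqref{eq:lag}, it costs at least $\VL(m)=J(\alpha^*;m)$.

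(ii) We first show that, for any environment $m$,
\begin{align}\label{eq:coop}
\lim_{N\to\infty}\inf\left\{\frac1N\sum_{i=1}^NJ(\alpha^i;m);\ \Phi(\mu^N)\geq0\text{ a.s.}\right\}=\VL(m),
\end{align}
where the infimum may be taken over open-loop or closed-loop profiles. This is a simple case of the type of limit proved in \cite{Daudin}. The lower bound follows by mixing the $N$ controls.

For the upper bound, (A2) and mixing give a nearly optimal control with $\Phi>0$. Projecting its drift on the filtration of the state does not increase the cost, so we may assume that the drift is a functional of the state. Take $N$ independent copies. The event $\{\Phi(\mu^N)\geq0\}$ has probability $p_N\to1$. By (G3), conditioning on it adds a drift $\gamma$ with $\frac12\sum_i\E\int_0^T|\gamma^i_t|^2\d t=\log(1/p_N)$. It multiplies expectations of nonnegative variables by at most $1/p_N$. Since $L(a+\gamma)\leq L(a)+C(1+|a|+|\gamma|)|\gamma|$, the average cost increases by at most $o(1)$. This proves \eqref{eq:coop}.

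Choose a feasible open-loop profile whose total cost in the environment $m$ is within $1/N$ of the infimum. A unilateral deviation changes only the deviator's term in this total, so it gains at most $1/N$. Feasibility gives $\sum_i\E\Lambda(X^i)\geq0$. Then \eqref{eq:lag}, \eqref{eq:coop} and (G3) give $\Ent(\Law(X)|Q^{\otimes N})=o(N)$. For $r>0$, Sanov's theorem shows that $Q^{\otimes N}(\dist(\mu^N,m)\geq r)$ decays exponentially in $N$. The entropy inequality now yields $\dist(\mu^N,m)\to0$ in probability.
\end{proof}

\end{document}
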